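# Unbounded Relaxation Parameters in Synchronous and Asynchronous Two-Stage Multisplitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage multisplitting methods are studied for monotone matrices with regular outer and weak regular inner splittings, and for $H$-matrices with $H$-compatible splittings. These methods are known to converge for any number of inner iterations if the relaxation parameter lies in $(0,1]$. It is shown that they also do so for an explicit unbounded sequence of parameters. The sequence depends on a sector angle $\varphi<\pi/2$ associated with the inner splittings and on a logarithmic measure $\Lambda$ of conditioning. With it, $s$ inner steps have a contraction bound comparable to that of $s^{2-2\varphi/\pi}$ unrelaxed steps, up to constants and a power of $\Lambda+\log s$. The exponent is best possible for the class of problems with angle $\varphi$, and the dependence on $\Lambda$ cannot be removed. The convergence result extends to asynchronous iterations with unbounded delays, provided that the sequence is restarted whenever new data are read.

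**Key words.** two-stage methods, multisplittings, asynchronous iterations, relaxation, monotone matrices, $H$-matrices

**AMS subject classifications.** 65F10, 65Y05

## 1. Introduction

We consider the parallel solution of a real nonsingular $n\times n$ system $Ax=b$, with solution $x_*$. A two-stage multisplitting of $A$ consists of outer and inner splittings

$$A=M_\ell-N_\ell,\qquad M_\ell=B_\ell-C_\ell,\qquad \ell=1,\dots,L,$$

together with nonnegative diagonal matrices $E_\ell$ whose sum is $I$. Multisplittings are due to O'Leary and White [20], and their two-stage form to Szyld and Jones [22]. For a single outer splitting, see Lanzkron, Rose and Szyld [16] and Frommer and Szyld [12]. We allow the relaxation parameter to change from one inner step to the next.

**Algorithm 1 (Two-stage multisplitting with variable relaxation).** Choose $x_0$, real parameters $\omega_1,\omega_2,\dots$, and integers $s(\ell,i)\ge1$.

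> For $i=1,2,\dots$
>
> &emsp;For $\ell=1$ to $L$, put $y_{\ell,0}=x_{i-1}$ and, for $j=1$ to $s(\ell,i)$, solve
> $$B_\ell y_{\ell,j}=\omega_j(C_\ell y_{\ell,j-1}+N_\ell x_{i-1}+b)+(1-\omega_j)B_\ell y_{\ell,j-1}.\tag{1.1}$$
> &emsp;Put $x_i=\sum_{\ell}E_\ell\, y_{\ell,s(\ell,i)}$.

Bru, Migallón, Penadés and Szyld [5, Theorems 3.2, 3.3 and 4.1–4.4] proved that this algorithm and its asynchronous variants converge for any numbers of inner iterations, provided that $\omega_j\equiv\omega\in(0,1]$ and one of the following holds.

**(M)** $A^{-1}\ge O$, the outer splittings are regular, and the inner splittings are weak regular.

**(H)** $A$ is an $H$-matrix, and all the splittings are $H$-compatible.

They also observed convergence for some $\omega>1$ in their experiments. Other results on relaxed multisplittings typically reach intervals $0<\omega<2/(1+\rho)$, where $\rho$ is the spectral radius of a nonnegative comparison iteration; see, e.g., Frommer and Mayer [10], Fuster, Migallón and Penadés [13], Bai [1], and Bai, Wang and Evans [2]. Chow, Frommer and Szyld [7] treat variable parameters in such an interval for asynchronous Richardson iterations.

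A constant parameter cannot go further in general. For $A=\left[\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right]$, $B_\ell=M_\ell=I$ and one inner step, the iteration matrix has the eigenvalue $1-\omega(1+\rho)$. Synchronous methods for Hermitian positive definite matrices can instead be analyzed by energy arguments [6], but these do not cover (M) or (H).

The effect of $s$ inner steps on the slowly converging error components is governed by

$$p_s(\lambda)=\prod_{j=1}^s(1-\omega_j\lambda),\qquad t_s=-p_s'(0)=\sum_{j=1}^s\omega_j .$$

Parameters from the intervals above give $t_s<2s$. For one-stage methods it has long been known that large parameters do much better. See Young [23], and, for stable orderings, Lebedev and Finogenov [17] and Fischer and Reichel [9]. Schedules that may be stopped at any step are also of current interest in optimization [24].

The obstacle for Algorithm 1 is that its convergence under (M) or (H) rests on entrywise nonnegativity. The matrix $p_s(I-R)$ is nonnegative for all $R\ge O$ only if $p_s(1-z)$ has nonnegative coefficients, and then $t_s\le s$. The same barrier is familiar for positivity preserving time stepping [15].

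We show that this barrier can be passed without losing convergence for any number of inner iterations. Every multisplitting satisfying (M) or (H) belongs to some class $(\varphi,\Lambda)$, defined in section 2. Here $\varphi\in[0,\pi/2)$ is a sector angle for the matrices $B_\ell^{-1}M_\ell$, and $\Lambda\ge1$ bounds the logarithm of a condition number. Put

$$\alpha=2-\frac{2\varphi}{\pi},\qquad a=\frac{\alpha-1}{4},\qquad W(x)=\frac14\max\{1,(a/x)^\alpha\}.$$

Let $u_j$ be the van der Corput sequence: if $j=\sum_k\epsilon_k2^k$ in binary, then $u_j=\sum_k\epsilon_k2^{-k-1}$. Our parameters are

$$\omega_j=W\bigl(u_j+D(\Lambda+q)^7\,2^{-q}\bigr)\qquad\text{for } 2^q\le j<2^{q+1},\quad q=0,1,\dots,\tag{1.2}$$

where $D$ is a sufficiently large constant depending only on $\varphi$.

Theorem 3.4 states that, for every multisplitting of class $(\varphi,\Lambda)$, Algorithm 1 with these parameters converges for all $s(\ell,i)\ge1$. Moreover, $s$ inner steps achieve at least one eighth of the relative error decrease that the weighted maximum norm estimate gives for $r_s$ unrelaxed steps, where

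$$r_s\ \ge\ c\,s\left[1+\Bigl(\frac{s}{(\Lambda+\log s)^7}\Bigr)^{\alpha-1}\right]\tag{1.3}$$

and $c>0$ depends only on $\varphi$. One may take $\alpha=2$ for symmetric inner splittings of positive definite matrices, and $\alpha=3/2$ for Gauss–Seidel splittings of symmetric positive definite $H$-matrices. No symmetry of $A$ is required.

Section 2 collects definitions and known tools. Section 3 contains the convergence theorem and a converse, Theorem 3.5, which shows that the exponent $\alpha$ cannot be increased. Asynchronous iterations are treated in section 4, in a form that includes the convergence results of [5] quoted above. Section 5 applies the bounds to the discrete Laplacian.

## 2. Preliminaries

Inequalities and absolute values are taken entrywise, and $\mathbf 1$ is the vector of ones. For $v>0$ we write $\|x\|_v=\max_k|x_k|/v_k$, and we use the same symbol for the induced matrix norm. The letters $c$ and $\Gamma$ denote positive constants that depend only on $\varphi$ and may change from line to line.

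The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{kk}|$ and off-diagonal entries $-|a_{kj}|$. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse, and $A$ is an $H$-matrix if $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$, with $M$ nonsingular, is

- *regular* if $M^{-1}\ge O$ and $N\ge O$;
- *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$;
- *$H$-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

See [3], [12]. Put $R_\ell=B_\ell^{-1}C_\ell$ and $F_\ell=B_\ell^{-1}N_\ell$. In case (M), let $\hat R_\ell=R_\ell$ and $\hat F_\ell=F_\ell$. In case (H), let $\hat R_\ell=\langle B_\ell\rangle^{-1}|C_\ell|$ and $\hat F_\ell=\langle B_\ell\rangle^{-1}|N_\ell|$.

**Lemma 2.1** (cf. [5]). *Under (M) or (H) we have $|R_\ell|\le\hat R_\ell$ and $|F_\ell|\le\hat F_\ell$, and there are $v>0$ and $\kappa\ge1$ such that*

$$w_\ell:=(I-\hat R_\ell-\hat F_\ell)v\ \ge\ v/\kappa,\qquad \ell=1,\dots,L.\tag{2.1}$$

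*Proof.* In case (M), both $R_\ell$ and $F_\ell$ are nonnegative, and $v=A^{-1}\mathbf 1$ gives $w_\ell=B_\ell^{-1}\mathbf 1>0$. In case (H), $\langle A\rangle=\langle B_\ell\rangle-|C_\ell|-|N_\ell|$. Hence $\langle B_\ell\rangle$ is an $M$-matrix and $|B_\ell^{-1}|\le\langle B_\ell\rangle^{-1}$; see [5, Lemma 2.1]. The choice $v=\langle A\rangle^{-1}\mathbf 1$ gives $w_\ell=\langle B_\ell\rangle^{-1}\mathbf 1>0$. ∎

Any pair $v,\kappa$ satisfying (2.1) may be used below. For an integer $r\ge1$, let $\gamma(r)$ be the largest number such that

$$\sum_{j=0}^{r-1}\hat R_\ell^{\,j}w_\ell\ge\gamma(r)\,v,\qquad \ell=1,\dots,L.$$

Equivalently,

$$1-\gamma(r)=\max_\ell\Bigl\|\hat R_\ell^{\,r}+\sum_{j=0}^{r-1}\hat R_\ell^{\,j}\hat F_\ell\Bigr\|_v .$$

Thus $1-\gamma(r)$ is the usual contraction bound for $r$ unrelaxed inner steps. The function $\gamma$ is nondecreasing, and $1/\kappa\le\gamma(r)\le1$.

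**Definition 2.2.** For $0\le\varphi<\pi/2$, let

$$\Omega_\varphi=\{0\}\cup\{\lambda\in\mathbb C:\ |\arg\lambda|\le\varphi,\ |1-\lambda|\le1\}.$$

(a) A matrix $K$ is of *type* $(\varphi,\chi)$ in the norm $\|\cdot\|_v$ if $\|f(K)\|_v\le\chi\max_{\Omega_\varphi}|f|$ for all complex polynomials $f$.

(b) A multisplitting satisfying (M) or (H) is of *class* $(\varphi,\Lambda)$, where $\Lambda\ge1$, if there are $v,\kappa,\chi$ such that (2.1) holds, all $I-R_\ell$ and $I-\hat R_\ell$ are of type $(\varphi,\chi)$ in $\|\cdot\|_v$, and $\log(\chi\kappa)\le\Lambda$.

In (a) we necessarily have $\chi\ge1$, and the inequality extends to entire functions $f$ by Taylor approximation.

**Lemma 2.3.** (a) *Every multisplitting satisfying (M) or (H) is of some class $(\varphi,\Lambda)$.*

*For the next two parts, let $M=B-C$ be a splitting of a symmetric positive definite matrix, let $K=B^{-1}M$, and put $\chi_0=(n\operatorname{cond}_2M)^{1/2}\max_kv_k/\min_kv_k$.*

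(b) *If $B$ is symmetric and $\rho(B^{-1}C)<1$, then $K$ is of type $(0,\chi_0)$.*

(c) *If $M$ is an $H$-matrix and $B$ is its lower triangular part, including the diagonal, then $K$ is of type $(\pi/4,(1+\sqrt2)\chi_0)$.*

*Proof.* (a) By (2.1), $\|R_\ell\|_v\le\|\hat R_\ell\|_v\le1-1/\kappa$. The circle $|1-\lambda|=1-1/(2\kappa)$ lies in $\Omega_\varphi$ when $\sin\varphi=1-1/(2\kappa)$. On this circle the resolvents of $I-R_\ell$ and $I-\hat R_\ell$ have norm at most $2\kappa$. Cauchy's formula gives $\chi=2\kappa$.

(b) Let $\|\cdot\|_M$ be the norm of the inner product defined by $M$. Then $\|X\|_v\le\chi_0\|X\|_M$ for every matrix $X$. The matrix $K$ is self-adjoint in this inner product, and its spectrum lies in $[0,2]=\Omega_0$.

(c) Write $M=D_0-U^T-U$ and $B=D_0-U^T$, with $D_0$ diagonal. For complex $x$ and $z=Kx$ we have $x^*MKx=z^*B^Tz$. The real part of this number is $z^*(M+D_0)z/2$. Since $\langle M\rangle$ is positive definite, its imaginary part has modulus at most $|z|^T|U||z|\le z^*D_0z/2$. Also,

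$$\|x\|_M^2-\|(I-K)x\|_M^2=z^*D_0z\ge0 .$$

So the numerical range of $K$ in this inner product lies in $\Omega_{\pi/4}$. By the theorem of Crouzeix and Palencia [8], $\|f(K)\|_M$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range. ∎

In case (H), parts (b) and (c) apply equally to the splitting $\langle M\rangle=\langle B\rangle-|C|$. In these situations $\Lambda=O(\log n)$ as soon as $\kappa$, the condition numbers and $\max v_k/\min v_k$ are polynomially bounded in $n$.

We also need four classical inequalities; see, e.g., [4].

**Lemma 2.4.** *Let $g$ be a real polynomial of degree at most $d$ with $|g|\le1$ on $[-h,h]$. Then*

(a) $|g^{(j)}(0)|\le(d/h)^j$ *for* $1\le j\le d$;

(b) $|g'|\le d^2/h$ *on* $[-h,h]$;

(c) $|g(z)|\le7^d$ *for complex* $|z|\le3h$.

*Furthermore,*

(d) *a complex trigonometric polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le d\max|P|$ on the real line.*

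*Proof.* Take $h=1$. By V. A. Markov's coefficient inequality, $|g^{(j)}(0)|$ is at most $\max\{|T_d^{(j)}(0)|,|T_{d-1}^{(j)}(0)|\}$, where $T_k$ is the Chebyshev polynomial. Now (a) follows from $|T_k(0)|\le1$, $|T_k'(0)|\le k$ and $T_k^{(j+2)}(0)=(j^2-k^2)T_k^{(j)}(0)$. Part (b) is A. A. Markov's inequality. Part (c) follows from Bernstein's bound $|g(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$, and (d) is Bernstein's inequality. ∎

## 3. Synchronous Iterations

We begin with a general criterion under which a product of strongly overrelaxed steps is nonnegative up to an exponentially small matrix. We then check it for every initial segment of (1.2) that contains a parameter other than $1/4$, and deduce convergence.

**Lemma 3.1.** *Let $K$ be a real matrix with nonpositive off-diagonal entries and $K\mathbf 1\ge0$, of type $(\varphi,\chi)$ in $\|\cdot\|_\infty$. Let $d\ge1$ be an integer with $2^d\ge\chi$, and let $\mu\ge2^{15}d^7/\cos^2\varphi$. Let $p(\lambda)=\prod_{j=1}^s(1-\omega_j\lambda)$ with $\omega_j>0$, and put $t=\sum_j\omega_j$. Assume that*

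$$\mu\sum_j\omega_j^2\le t^2,\qquad |p(\lambda)|\le2^{-d}\quad\text{for all }\lambda\in\Omega_\varphi\text{ with }t|\lambda|\ge\sqrt\mu/2 .\tag{3.1}$$

*Then there is a matrix $Z\ge O$ with $\|Z\|_\infty\le4\chi2^{-d}$ such that*

$$|p(K)-e^{-tK}|\le\tfrac12e^{-tK}+Z .$$

*Proof.* Replace $K$, $\omega_j$ and $\Omega_\varphi$ by $tK$, $\omega_j/t$ and $\Omega=t\Omega_\varphi$, so that $t=1$. Write $\|\cdot\|$ for $\|\cdot\|_\infty$, and put $\beta=\cos\varphi$ and $P(\tau)=e^{-\tau K}$. For $\tau\ge0$ we have $P(\tau)\ge O$ and $\|P(\tau)\|\le1$.

*Step 1: a derivative bound in norm.* On $\Omega$ we have $|\lambda^je^{-\tau\lambda}|\le|\lambda|^je^{-\beta\tau|\lambda|}\le j!/(\beta\tau)^j$. Hence $\|K^jP(\tau)\|\le\chi\,j!/(\beta\tau)^j$ for $\tau>0$. Put

$$P_d(\tau,u)=\sum_{j=0}^d\frac{(-u)^j}{j!}K^jP(\tau),\qquad V(\tau)=\sum_{j>d}\frac{(\beta\tau/2)^j}{j!}|K^jP(\tau)| .$$

For real $|u|\le\beta\tau/2$ we obtain

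$$|P(\tau+u)-P_d(\tau,u)|\le V(\tau),\qquad\|V(\tau)\|\le\chi2^{-d}\le1.\tag{3.2}$$

In particular $\|P_d(\tau,u)\|\le2$. Apply Lemma 2.4(a), with $j=1$, to each component of $P_d(\tau,u)x$, where $x$ is real and $\|x\|\le1$. This gives

$$\|KP(\tau)\|\le\frac{4d}{\beta\tau}\qquad\text{for all }\tau>0.\tag{3.3}$$

*Step 2: an entrywise comparison of nearby times.* Now fix $\tau=1/(d+1)$ and $h=\beta\tau/(32d)$. Define, entrywise,

$$\Delta=\int_{\tau-h}^{\tau+h}|KP(\sigma)|\,d\sigma,\qquad Y=\min\{P(\tau),\Delta\}.$$

Since $h\le\tau/2$, (3.3) gives $\|Y\|\le\|\Delta\|\le1/2$. For $|u|\le h$, the difference $P(\tau)-P(\tau-u)$ is bounded above both by $P(\tau)$ and by $\Delta$. Therefore

$$P(\tau)\le P(\tau-u)+Y,\qquad O\le Y\le P(\tau).$$

We claim that

$$P((k+1)\tau+u)\le kP((k+1)\tau)+Y^kP(\tau+u),\qquad k=0,1,\dots .$$

For $k=0$ this is an equality. If it holds for $k$, then

$$\begin{aligned}
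P((k+2)\tau+u)&\le\bigl(P(\tau-u)+Y\bigr)P((k+1)\tau+u)\\
&\le P((k+2)\tau)+kYP((k+1)\tau)+Y^{k+1}P(\tau+u)\\
&\le(k+1)P((k+2)\tau)+Y^{k+1}P(\tau+u),
\end{aligned}$$

which proves the claim. Taking $k=d$, we get

$$O\le P(1+u)\le dP(1)+Y^d(P(\tau)+\Delta),\qquad|u|\le h.\tag{3.4}$$

*Step 3: entrywise derivative bounds.* Let $Z_1=Y^d(P(\tau)+\Delta)+V(1)$, so that $\|Z_1\|\le3\chi2^{-d}$. By (3.2) and (3.4), $|P_d(1,u)|\le dP(1)+Z_1$ for $|u|\le h$. Lemma 2.4(a), applied to each entry, yields

$$|K^jP(1)|\le(d/h)^j\bigl(dP(1)+Z_1\bigr),\qquad1\le j\le d.\tag{3.5}$$

*Step 4: expansion of $p$.* Write $G(\lambda)=p(\lambda)e^\lambda=\sum_jg_j\lambda^j$, so that $g_0=1$ and $g_1=0$. Let $G_d$ be the Taylor polynomial of $G$ of degree $d$. For complex $z$,

$$|1-z|^2=1-2\operatorname{Re}z+|z|^2\le\exp(-2\operatorname{Re}z+|z|^2).$$

Hence $|G(\lambda)|\le\exp(|\lambda|^2/(2\mu))$ by (3.1). Cauchy's estimate on $|\lambda|=\sqrt\mu$ gives $|g_j|\le2\mu^{-j/2}$.

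Put $\xi=d/(h\sqrt\mu)$. Since $h\ge\beta/(64d^2)$, we have $\xi^2\le1/(8d)$, and so $\sum_{j\ge2}2\xi^j\le4\xi^2\le1/(2d)$. By (3.5),

$$|G_d(K)P(1)-P(1)|\le\tfrac12P(1)+\tfrac12Z_1.\tag{3.6}$$

It remains to bound $f(\lambda)=p(\lambda)-G_d(\lambda)e^{-\lambda}$ on $\Omega$. Let $x=|\lambda|/\sqrt\mu$. If $x\le1/2$, then

$$|f(\lambda)|\le|G(\lambda)-G_d(\lambda)|\le2\sum_{j>d}2^{-j}=2\cdot2^{-d}.$$

If $x\ge1/2$, then $|p(\lambda)|\le2^{-d}$ by (3.1). Moreover $\beta\sqrt\mu\ge181d$, so

$$|G_d(\lambda)e^{-\lambda}|\le2(d+1)e^{dx-181dx}\le2(d+1)e^{-90d}\le2^{-d}.$$

Thus $\|f(K)\|\le2\chi2^{-d}$. In view of (3.6), the matrix $Z=\frac12Z_1+|f(K)|$ has the required properties. ∎

Inequality (3.4) is a Harnack inequality in time, and (3.5) is reminiscent of the estimates of Li and Yau [18]. No curvature hypothesis is used here, at the price of an additive error.

If arbitrary polynomials were allowed, one could obtain near nonnegativity for $\varphi=0$ more simply, from the approximation of $z^r$ by polynomials of low degree due to Newman and Rivlin [19]. A product of $s$ steps with positive parameters cannot approximate $e^{-t\lambda}$ to such accuracy. Indeed, the inequality of the means gives $p(1/t)\le(1-1/s)^s$, so the uniform error is at least of order $1/s$. This is why we need a relative entrywise estimate.

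In the next lemma, $m_q=D(\Lambda+q)^7$ and $\delta_q=m_q2^{-q}$. Its constants do not depend on $D\ge1$ or on $\Lambda\ge1$.

**Lemma 3.2.** *Let $\omega_j$ be given by (1.2), let $2^q\le s<2^{q+1}$, and let $\lambda\in\Omega_\varphi$.*

(a) $t_s\ge cs\,[1+(s/m_q)^{\alpha-1}]$.

(b) $\prod_{j=j_0}^s|1-\omega_j\lambda|\le\exp(\Gamma(q+1)^2)$ *for* $1\le j_0\le s$.

(c) *If $\omega_1,\dots,\omega_s$ are not all equal to $1/4$, then $t_s\ge1$ and*

$$c\,m_q\sum_{j=1}^s\omega_j^2\le t_s^2,\qquad\log|p_s(\lambda)|\le\Gamma(q+1)^2-c\min\{m_q,\,t_s|\lambda|\}.$$

*Proof.* We call $\{2^k,\dots,2^{k+1}-1\}$ the *level* $k$. A set $\{h2^k,\dots,(h+1)2^k-1\}$, with an integer $h\ge1$, is a *block* of size $2^k$. Each level is a block, and each block lies in one level. As $j$ runs through a block of size $2^k$, exactly one $u_j$ falls in each of the $2^k$ equal half-open cells of $[0,1)$. Every interval of integers in $[1,2^{q+1})$ is a disjoint union of at most $2(q+1)$ blocks.

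*Step 1: sums of the parameters.* The function $W$ is nonincreasing and $\delta_k\ge2^{-k}$. So, for $\sigma\in\{1,2\}$, the sum of $\omega_j^\sigma$ over level $k$ is at most

$$W(\delta_k)^\sigma+2^k\int_{\delta_k}^{1+\delta_k}W(x)^\sigma dx\le\Gamma2^k(1+\delta_k^{1-\sigma\alpha}).$$

For $\sigma=1$ this sum is also at least $c2^k(1+\delta_k^{1-\alpha})$. Indeed, every term is at least $1/4$, and if $\delta_k\le1$, then at least $2^k\delta_k/2$ terms are at least $W(2\delta_k)$.

For $0\le k\le q$ we have

$$2^k(1+k)^{-7}\delta_q\le\delta_{q-k}\le2^k\delta_q,$$

and in particular $\delta_{q-k}\ge c\delta_q$. We use level $q-1$ for a lower bound, the case $q=0$ being trivial, and levels $0,\dots,q$ for an upper bound. This gives

$$t_s\ge c2^q(1+\delta_q^{1-\alpha}),\qquad\sum_{j=1}^s\omega_j^\sigma\le\Gamma2^q(1+\delta_q^{1-\sigma\alpha}),$$

and (a) follows.

Under the hypothesis of (c), $\delta_k<a\le1/4$ for some $k\le q$. Hence $s\ge2^k>4$, $t_s\ge1$ and $\delta_q\le\Gamma$. Consequently

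$$c2^q\delta_q^{1-\alpha}\le t_s\le\Gamma2^q\delta_q^{1-\alpha},\qquad\sum_{j=1}^s\omega_j^2\le\Gamma2^q\delta_q^{1-2\alpha}.\tag{3.7}$$

Since $2^q\delta_q=m_q$, this proves the first inequality in (c).

*Step 2: an integral estimate.* We may assume $\lambda\ne0$. Put $f(x)=\log|1-W(x)\lambda|$ and $X=a(|\lambda|/4)^{1/\alpha}$. We show that

$$\mathcal I(\delta):=\int_\delta^{1+\delta}f(x)\,dx\le-c\min\{\delta,\,|\lambda|\delta^{1-\alpha}\}\qquad\text{for all }\delta>0.\tag{3.8}$$

Since $|\lambda|^2\le2\operatorname{Re}\lambda$, we have $f(x)=\log|1-\lambda/4|\le-\frac3{16}\operatorname{Re}\lambda$ for $x\ge a$. This proves (3.8) for $\delta\ge a$.

Let $\delta<a$, and put $f_0(x)=\log|1-\frac\lambda4(a/x)^\alpha|$. Then $f_0=f$ on $(0,a]$. For $x\ge a$ we have $f_0(x)\ge-\frac12(a/x)^\alpha\operatorname{Re}\lambda$, because $\operatorname{Re}\lambda\le2$. Hence

$$\int_a^{1+\delta}f\le-\tfrac9{64}\operatorname{Re}\lambda\le-\tfrac18\operatorname{Re}\lambda\le\int_a^\infty f_0 .$$

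For fixed $|\lambda|$, the value $f_0(x)$ increases with $|\arg\lambda|$. Therefore

$$\mathcal I(\delta)\le\int_\delta^\infty f_0\le X\,\Phi(\delta/X),\qquad\Phi(y):=\int_y^\infty\log|1-e^{\mathrm i\varphi}x^{-\alpha}|\,dx .$$

We have $\Phi(0)=0$. For $\varphi>0$ this follows from the formula

$$\int_0^\infty\log(1+\zeta x^{-\alpha})\,dx=\frac{\pi\zeta^{1/\alpha}}{\sin(\pi/\alpha)},\qquad|\arg\zeta|<\pi,$$

on taking real parts at $\zeta=e^{-\mathrm i(\pi-\varphi)}$, since $(\pi-\varphi)/\alpha=\pi/2$. For $\varphi=0$ it is the elementary identity $\int_0^\infty\log|1-x^{-2}|\,dx=0$.

The integrand of $\Phi$ changes sign exactly once, from positive to negative. Thus the continuous function $\Phi$ is negative on $(0,\infty)$. In addition, $\Phi(y)/y\to-\infty$ as $y\to0$, and $y^{\alpha-1}\Phi(y)\to-\cos\varphi/(\alpha-1)$ as $y\to\infty$. It follows that $\Phi(y)\le-c\min\{y,y^{1-\alpha}\}$, which gives (3.8).

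*Step 3: passage to sums.* Consider a block of size $2^k$ in a level $q'\le q$, and put $\delta=\delta_{q'}$. Divide $[\delta,1+\delta)$ into $2^k$ equal cells. Each cell contains one node $u_j+\delta$.

Since $W$ is monotone and $\omega\mapsto|1-\omega\lambda|$ is convex, $f$ is nonincreasing up to some point of $[\delta,1+\delta]$ and nondecreasing after it. Fix a cell whose closure contains that point. At a node to the left of this cell, $f$ is at most its mean over the preceding cell, if there is one. At a node to the right, $f$ is at most its mean over the following cell, if there is one. This matching leaves out at most three nodes and three cells.

At any node, $f\le\log(1+2W(\delta))\le\Gamma(q+1)$. We also have

$$f(x)\ge\log\min\{1/2,\,|x-X|\}.$$

For $x\ge a$ this holds because $|\lambda|\le2$. For $x<a$ it follows from $|1-W(x)\lambda|\ge|1-(X/x)^\alpha|\ge|1-X/x|\ge|x-X|$. Thus the mean of $f$ over any cell is at least $-1-\log2^{k+1}$. Altogether,

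$$\sum_{j\in\text{block}}\log|1-\omega_j\lambda|\le2^k\mathcal I(\delta)+\Gamma(q+1).$$

Since $\mathcal I\le0$, summation over blocks proves (b).

For (c), split $\{1,\dots,s\}$ into the levels $0,\dots,q-1$ and at most $q+1$ further blocks. Keep the integral term of level $q-1$ only. By (3.7), (3.8) and $c\delta_q\le\delta_{q-1}\le2\delta_q$, this term is at most $-c\min\{m_q,t_s|\lambda|\}$. ∎

Distributing Richardson parameters according to a potential, and ordering them by bit reversal, are classical ideas; cf. [9], [17].

We now fix $D$. Let $c\le1$ and $\Gamma$ be the constants of Lemma 3.2(c), and put $\mu_q=cD(\Lambda+q)^7$. Choose $D\ge1$, depending only on $\varphi$, so large that

$$\mu_q\ge\frac{2^{15}(11\Lambda)^7}{\cos^2\varphi},\qquad\frac c2\sqrt{\mu_q}\ge\Gamma(q+1)^2+11\Lambda\qquad\text{for all }\Lambda\ge1,\ q\ge0.\tag{3.9}$$

In the situation of Lemma 3.2(c), the polynomial $p_s$ then satisfies (3.1) with $\mu=\mu_q$, for every $d\le11\Lambda$. Put

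$$r_s=\max\{1,\lfloor t_s/2\rfloor\}.$$

Since $r_s\ge t_s/4$, Lemma 3.2(a) gives (1.3).

**Lemma 3.3.** *Let the multisplitting be of class $(\varphi,\Lambda)$, with $v,\kappa,\chi$ as in Definition 2.2, and let $\omega_j$ be given by (1.2). Fix $\ell$ and arbitrary vectors $x,y_0$. Let $y_s$ result from $s\ge1$ steps (1.1), started at $y_0$, with $x$ in place of $x_{i-1}$. Then*

$$\|y_s-x_*\|_v\le\Bigl(1-\frac{\gamma(r_s)}8\Bigr)\max\{\|y_0-x_*\|_v,\ \|x-x_*\|_v\}.$$

*Proof.* We omit the index $\ell$ and write $t=t_s$, $r=r_s$ and $\gamma=\gamma(r)$. The errors $z_j=y_j-x_*$ and $z=x-x_*$ satisfy

$$z_j=z_{j-1}+\omega_j\bigl(Fz-(I-R)z_{j-1}\bigr).\tag{3.10}$$

We first remove the signs. Let

$$\tilde R=\frac12\begin{bmatrix}\hat R+R&\hat R-R\\ \hat R-R&\hat R+R\end{bmatrix}\ge O,$$

and define $\tilde F\ge O$ in the same way. These matrices act as $\hat R,\hat F$ on vectors $(y;y)$, and as $R,F$ on vectors $(y;-y)$. Hence $(z_j;-z_j)$ and $(z;-z)$ satisfy (3.10) with $\tilde R,\tilde F$. Every vector is a sum $(y;y)+(y';-y')$ of two vectors of no larger norm, for the weight $(v;v)$. So $I-\tilde R$ is of type $(\varphi,2\chi)$ for this weight.

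After this doubling and a diagonal scaling, we may assume that $v=\mathbf 1$, that $R,F\ge O$, that $K=I-R$ is of type $(\varphi,2\chi)$, and that

$$w=(K-F)\mathbf 1\ge0,\qquad\sum_{j<r}R^jw\ge\gamma\mathbf 1 .$$

Consider the square matrix

$$\mathcal K=\begin{bmatrix}K&-F&-w\\O&O&0\\0&0&0\end{bmatrix}.$$

Its off-diagonal entries are nonpositive, and $\mathcal K\mathbf 1=0$. By (3.10),

$$(z_s;z;0)=p_s(\mathcal K)(z_0;z;0).$$

It therefore suffices to prove the following assertion: in each row of the first block row of $p_s(\mathcal K)$, the absolute values of the entries outside the last column add up to at most $1-\gamma/8$.

*Case 1: $\omega_1=\dots=\omega_s=1/4$.* The matrix $p_s(\mathcal K)=(I-\mathcal K/4)^s$ is stochastic. The first block of its last column is

$$\frac14\sum_{k<s}\Bigl(\frac{3I+R}4\Bigr)^kw=\sum_j\eta_jR^jw .$$

Here $\eta_j$ is the probability that, in independent trials with success probability $1/4$, success number $j+1$ occurs within $s$ trials. We have $\eta_0\ge1/4$. The mean waiting time is $4(j+1)$, so $\eta_j\ge1-4(j+1)/s\ge1/2$ for $j<\lfloor t/2\rfloor$. This block is thus at least $(\gamma/4)\mathbf 1$, and the assertion follows.

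*Case 2: some $\omega_j\neq1/4$ with $j\le s$.* For an entire function $f$, the first block row of $f(\mathcal K)$ is

$$\bigl[\,f(K),\ \ (f(0)I-f(K))K^{-1}[F,\ w]\,\bigr],$$

and the other rows are those of $f(0)I$. The matrix $K^{-1}[F,\ w]$ is nonnegative with row sums one. Hence $\mathcal K$ is of type $(\varphi,5\chi)$.

Take $d=\lceil\log_2(320\chi\kappa)\rceil\le11\Lambda$. By (3.9), Lemma 3.1 applies and gives

$$p_s(\mathcal K)+Z\ge\tfrac12e^{-t\mathcal K}\ge O,\qquad Z\ge O,\qquad\|Z\|_\infty\le20\chi2^{-d}\le\frac1{16\kappa}\le\frac\gamma{16}.$$

The first block of the last column of $e^{-t\mathcal K}$ is

$$\int_0^te^{-\tau K}w\,d\tau=\sum_j\eta_jR^jw,\qquad\text{now with }\ \eta_j=\int_0^te^{-\tau}\frac{\tau^j}{j!}\,d\tau .$$

We have $\eta_0\ge1/2$ because $t\ge1$. Also $1-\eta_j\le(j+1)/t\le1/2$ for $j<\lfloor t/2\rfloor$. So this block is at least $(\gamma/2)\mathbf 1$, and the corresponding entries of $p_s(\mathcal K)+Z$ are at least $\gamma/4$.

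Finally, $|p_s(\mathcal K)|\le(p_s(\mathcal K)+Z)+Z$ and $p_s(\mathcal K)\mathbf 1=\mathbf 1$. The sums in the assertion are therefore at most $1+2\|Z\|_\infty-\gamma/4\le1-\gamma/8$. ∎

The doubling used to remove signs is a standard device; see, e.g., Gremban [14].

**Theorem 3.4.** *Assume (M) or (H). Choose $\varphi$ and $\Lambda$ such that the multisplitting is of class $(\varphi,\Lambda)$, with weight $v$, and let $\omega_j$ be given by (1.2). Then Algorithm 1 converges to $x_*$ for every $x_0$ and all numbers of inner iterations $s(\ell,i)\ge1$. Moreover,*

$$\|x_i-x_*\|_v\le\Bigl(1-\frac{\gamma(r_s)}8\Bigr)\|x_{i-1}-x_*\|_v,\qquad s=\min_\ell s(\ell,i),\tag{3.11}$$

*where $r_s$ satisfies (1.3). In particular, the mean $t_s/s$ of the parameters tends to infinity.*

*Proof.* Apply Lemma 3.3 with $y_0=x=x_{i-1}$, and recall that $\gamma(r_s)$ is nondecreasing in $s$. Each component of $x_i$ is a convex combination of the corresponding components of the vectors $y_{\ell,s(\ell,i)}$. This proves (3.11), whose factor is at most $1-1/(8\kappa)$. The last statement follows from Lemma 3.2(a), since $\alpha>1$. ∎

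As in [5], the conclusion comes from contraction in a single weighted maximum norm. The difference is that the individual inner steps need not be contractions. Their intermediate growth is limited by Lemma 3.2(b): a perturbation introduced at one of $s$ inner steps is amplified by at most $\chi\exp(\Gamma\log^2(2s))$.

We next show that no other parameters give a larger exponent, and that the dependence on $\Lambda$ is necessary.

**Theorem 3.5.** *For every $\varphi\in[0,\pi/2)$ there is a constant $\Gamma$ with the following property. Let $s\ge1$ and $\Lambda\ge\Gamma\log(2s)$. Let $\omega_1,\dots,\omega_s$ be real numbers such that Algorithm 1, with $s(\ell,i)\equiv s$, converges for every $x_0$ and every multisplitting of class $(\varphi,\Lambda)$, for all $n$ and $L$. Then*

$$|t_s|\le\Gamma\min\{s^\alpha,\ s+s^2/\Lambda\}.$$

*If, in addition, (3.11) holds throughout this class with an integer $r$ in place of $r_s$, then $r\le\Gamma s^\alpha$.*

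*Proof.* All our examples are $M$-matrices with regular splittings, $B_\ell=I$ and $v=\mathbf 1$. Let $\Pi$ be the cyclic shift of order $n$, and put

$$Q_\xi=\tfrac{1+\xi}2\,\Pi+\tfrac{1-\xi}2\,\Pi^T,\qquad|\xi|\le1 .$$

This matrix is stochastic and normal. Its eigenvalues are $\cos\vartheta+\mathrm i\xi\sin\vartheta$, where $\vartheta=2\pi k/n$.

*The bounds by $s^\alpha$.* Fix $n\ge3$ with $\tan\varphi\tan(\pi/n)\le1$. Put $\rho_0=\sin^2(\pi/n)$ and $\eta=\rho_0/(2000s^2)$. Take $L=1$, $N_1=O$ and

$$A=M_1=\eta I+\sigma(I-Q_\xi),\qquad0\le\sigma\le\tfrac12,\quad|\xi|\le\tan\varphi\tan(\pi/n).$$

Then $I-A\ge O$, and the spectrum of $A$ lies in $\Omega_\varphi$. We may take $\chi=\sqrt n$ and $\kappa=1/\eta$, so these examples are of class $(\varphi,\Lambda)$ if $\Gamma$ is large enough. The iteration matrix is $p_s(A)$.

As $\sigma$ and $\xi$ vary, the eigenvalue of $A$ with $k=1$ covers $\eta+S$, where $S=\{|\lambda|\le\rho_0,\ |\arg\lambda|\le\varphi\}$. Convergence therefore implies that $g(\lambda)=p_s(\eta+\lambda)$ satisfies $|g|\le1$ on $S$. By Lemma 2.4(c), applied to the interval $[0,\rho_0]$, we have $|g|\le7^s$ for $|\lambda|\le\rho_0$.

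The map $\zeta=(-\lambda/\rho_0)^{1/\alpha}$ takes the complement of $S$ in the open disc onto the right half of the unit disc. There, the harmonic measure of the semicircle is $\frac4\pi\operatorname{Re}\arctan\zeta\le2|\zeta|$. The maximum principle for $\log|g|$ gives $|g(\lambda)|\le7^{2s|\zeta|}$. Hence $|g|\le49$ for $|\lambda|\le\rho_0s^{-\alpha}$. Cauchy's estimate now yields

$$|p_s'|\le98s^\alpha/\rho_0\qquad\text{on }[0,\eta].$$

In particular, $|t_s|\le98s^\alpha/\rho_0$.

For the last assertion, take $\sigma=0$. The iteration matrix is then $p_s(\eta)I$, and $\gamma(r)=1-(1-\eta)^r$. So (3.11) forces

$$\gamma(r)\le8(1-|p_s(\eta)|)\le784\,s^\alpha\eta/\rho_0\le1/2 .$$

It follows that $r\eta\le-\log(1-\gamma(r))\le2\gamma(r)$, and thus $r\le1568s^\alpha/\rho_0$.

*The bound by $s+s^2/\Lambda$.* Now let $\eta=1/(2s^3)$, $\xi=\min\{1/2,\Lambda/(6s)\}$ and $n\ge2s+2$. Put $H=(1-\eta)Q_\xi$ and $A=I-H$. Take $L=n$, and let $E_\ell$ be the projection on coordinate $\ell$. Let $C_\ell$ agree with $H$ on the principal submatrix with indices $\ell-s,\dots,\ell+s$ modulo $n$, and be zero elsewhere. Put $M_\ell=I-C_\ell$ and $N_\ell=H-C_\ell\ge O$.

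This submatrix is tridiagonal. A diagonal similarity with condition number

$$\Bigl(\frac{1+\xi}{1-\xi}\Bigr)^s\le e^{3\xi s}\le e^{\Lambda/2}$$

makes it symmetric, with spectrum in $[-1,1]$. We may therefore take $\chi=\sqrt{2s+1}\,e^{\Lambda/2}$ and $\kappa=2s^3$. For $\Gamma$ large enough the example is of class $(0,\Lambda)$, and hence of class $(\varphi,\Lambda)$.

The rows of $N_\ell$ within distance $s-1$ of $\ell$ vanish. By induction on $j$, the error of $y_{\ell,j}$ agrees with $p_j(A)(x_{i-1}-x_*)$ in all coordinates within distance $s-j$ of $\ell$. So the iteration matrix is again $p_s(A)$. Letting $n$ vary, we obtain $|p_s|\le1$ on the ellipse

$$\lambda(\vartheta)=1-(1-\eta)(\cos\vartheta+\mathrm i\xi\sin\vartheta).$$

Lemma 2.4(d), applied at $\vartheta=0$, gives $|p_s'(\eta)|\le2s/\xi$.

By the maximum principle, $|p_s|\le1$ on $[\eta,2-\eta]$. Repeated use of Lemma 2.4(b) gives $|p_s^{(j)}(\eta)|\le(2s^2)^j$. Hence $|p_s'(0)-p_s'(\eta)|\le2s^2(e^{1/s}-1)\le4s$, and

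$$|t_s|\le4s+2s/\xi\le8s+12s^2/\Lambda .\qquad∎$$

The polynomial estimate in the first part is a form of Szegő's Markov inequality at a corner [21]. The second part shows that a sequence which works for all $\Lambda$ must have $|t_s|\le8s$. It also shows that parameters with $t_s$ of order $s^2$, as in Chebyshev acceleration, destroy convergence for some multisplittings with $\varphi=0$ once $s$ is large.

## 4. Asynchronous Iterations

We now let each processor work with whatever results of the others are available. Denote by $y_i^{(\ell)}$ the latest result of processor $\ell$ at step $i$. A vector *read at step $i$* is any vector of the form

$$\sum_{k=1}^LE_k\,y^{(k)}_{j_k},\qquad0\le j_k<i.\tag{4.1}$$

The indices $j_k$ may differ from one reading to another.

Fix $\omega_{\min}\in(0,1]$. A *run* is a sequence of steps (1.1) with one fixed vector in place of $x_{i-1}$. Its parameters are either an initial segment $\omega_1,\dots,\omega_s$ of (1.2), of any length $s\ge1$, or a single number in $[\omega_{\min},1]$.

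**Algorithm 2 (Asynchronous two-stage multisplitting with variable relaxation).** Choose $x_0$ and nonempty sets $J_i\subseteq\{1,\dots,L\}$. Put $y_0^{(\ell)}=x_0$ for all $\ell$.

> For $i=1,2,\dots$
>
> &emsp;For $\ell\notin J_i$, put $y_i^{(\ell)}=y_{i-1}^{(\ell)}$.
>
> &emsp;For $\ell\in J_i$, start from a vector (4.1) and perform a finite, positive number of consecutive runs. Each run uses its own vector (4.1) in place of $x_{i-1}$. Call the result $y_i^{(\ell)}$.
>
> &emsp;Put $x_i=\sum_\ell E_\ell\,y_i^{(\ell)}$.

Suppose that the $E_\ell$ form a partition of the identity and that all runs are single steps with the same $\omega\in(0,1]$. Then we recover the outer asynchronous and totally asynchronous methods of [5], with the inner iteration started from the assembled vector as in [5, (4.1)]. The synchronous methods, with arbitrary weights, are special cases as well.

Let $\iota(i)$ be the smallest index $j_k$ read at step $i$. We make the usual assumptions

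$$\lim_{i\to\infty}\iota(i)=\infty,\qquad\text{every $\ell$ belongs to infinitely many }J_i.\tag{4.2}$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.4 and (4.2), Algorithm 2 converges to $x_*$ for every $x_0$ and every choice of runs.*

*More precisely, put $i_0=0$. Given $i_k$, let $i_k'>i_k$ be the first index such that $\iota(i)\ge i_k$ for all $i\ge i_k'$. Let $i_{k+1}$ be the first index such that the sets $J_i$ with $i_k'\le i\le i_{k+1}$ cover $\{1,\dots,L\}$. Then*

$$\|x_i-x_*\|_v\le\theta^k\|x_0-x_*\|_v\qquad\text{for }i\ge i_k,$$

*where $\theta=1-\min\{1/8,\omega_{\min}\}/\kappa$. If every update ends with a run of at least $s$ parameters (1.2), one may take $\theta=1-\gamma(r_s)/8$.*

*Proof.* Consider the larger of the errors of the two vectors that enter a run, measured in $\|\cdot\|_v$. For a single step with parameter $\omega\le1$, (2.1) and (3.10) show that the resulting error is at most $1-\omega/\kappa$ times this quantity. For the other runs, Lemma 3.3 gives the corresponding factor. Hence no run increases the largest error, and the last run of an update reduces it by the factor $\theta$. Thus the error of an update is at most $\theta$ times the largest error among the vectors it has read. The error of (4.1) is, in turn, at most $\max_k\|y^{(k)}_{j_k}-x_*\|_v$.

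The indices $i_k$ are finite by (4.2). We claim that

$$\|y_i^{(\ell)}-x_*\|_v\le\theta^k\|x_0-x_*\|_v\qquad\text{for all }\ell\text{ and all }i\ge i_k .$$

For $k=0$ this follows by induction on $i$. Suppose it holds for $k$, and let $i\ge i_{k+1}$. Then $y_i^{(\ell)}$ was computed at a step not earlier than $i_k'$, from vectors with indices at least $i_k$. This proves the claim for $k+1$. The bound for $x_i$ follows by taking convex combinations componentwise. ∎

The last induction is the standard argument for asynchronous contractions; see Frommer and Szyld [11]. The theorem does not allow new data to be read in the middle of a run. A change of data at step $j$ is multiplied by $\omega_jF_\ell$, and the $\omega_j$ are unbounded. A processor may, however, stop a run after any step, read new data, and begin again with $\omega_1$.

## 5. The Model Problem

We apply the bounds to the type of test problem used in [5]. Let $A$ be the five-point Dirichlet Laplacian on a $\nu\times\nu$ grid, $\nu\ge2$, with diagonal entries $4$. Divide the grid into $L$ strips of whole grid lines. Let $M_\ell=M$ be the corresponding block diagonal part of $A$, let $N=M-A\ge O$, and let $E_\ell$ be the projection on strip $\ell$. The inner splitting $M=B-C$ is that of Jacobi or of Gauss–Seidel.

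Take $v=A^{-1}(\mathbf 1+\nu N\mathbf 1)$. The vector $\mathbf 1+\nu N\mathbf 1$ is constant on each grid line, and its $\nu$ values add up to at most $2L\nu$. Solve the one-dimensional system with matrix $\operatorname{tridiag}[-1,2,-1]$ and these values as right-hand side, and extend the solution constantly along the grid lines. Since $A$ is monotone, the result bounds $v$ from above. The entries of the one-dimensional inverse are at most $\nu/2$, and $4v\ge Av\ge\mathbf 1$. Hence

$$\tfrac14\mathbf 1\le v\le L\nu^2\mathbf 1 .$$

For both inner splittings, $w=B^{-1}(\mathbf 1+\nu N\mathbf 1)\ge\frac14\mathbf 1$. So we may take $\kappa=4L\nu^2$. Moreover $Fv\le L\nu\,w$, and therefore $(I-R)v\le(1+L\nu)w$. Since $R^jv$ is nonincreasing in $j$,

$$v\le\sum_{j<r}R^j\Bigl((I-R)v+\frac vr\Bigr)\le\Bigl(1+L\nu+\frac{4L\nu^2}r\Bigr)\sum_{j<r}R^jw .$$

Thus $\gamma(r)\ge1/(6L\nu)$ for $r\ge\nu$.

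We have $L\le\nu$ and $\operatorname{cond}_2M\le\operatorname{cond}_2A=O(\nu^2)$. Lemma 2.3 gives $\Lambda=O(\log\nu)$, with $\alpha=2$ for Jacobi and $\alpha=3/2$ for Gauss–Seidel. By (1.3), we reach $r_s\ge\nu$ with $s=O(\nu^{1/\alpha}(\log\nu)^{7-7/\alpha})$. By Theorem 3.4, $O(L\nu)$ outer iterations then halve the error in $\|\cdot\|_v$.

For comparison, consider Jacobi inner steps with a constant $\omega\in(0,1]$. Let $x>0$ be the eigenvector of $A/4$ for the eigenvalue $\varepsilon=1-\cos(\pi/(\nu+1))$. The matrix $S=(1-\omega)I+\omega R\ge O$ satisfies $Sx\le x$. The iteration matrix for $s$ inner steps,

$$T=I-\omega\sum_{j<s}S^jA/4,$$

is nonnegative and satisfies $Tx\ge(1-s\varepsilon)x$. If the initial error is $x$, then halving it takes at least $1/(2\varepsilon)\ge(\nu+1)^2/\pi^2$ parallel inner steps in total, however they are distributed among the outer iterations. The following table summarizes these bounds.

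| Inner splitting | Parameters | Parallel inner steps to halve the error, worst case |
|---|---|---|
| Jacobi | constant $\omega\in(0,1]$ | at least $(\nu+1)^2/\pi^2$ |
| Jacobi | (1.2) | $O(L\,\nu^{3/2}\log^{7/2}\nu)$ |
| Gauss–Seidel | (1.2) | $O(L\,\nu^{5/3}\log^{7/3}\nu)$ |

For fixed $L$ and Jacobi inner steps, a change of the relaxation parameters alone therefore lowers the order of the work.

## 6. Conclusion

Under (M) or (H), convergence for any number of inner iterations does not require bounded relaxation parameters. Given $\varphi$ and $\Lambda$, the single sequence (1.2) serves all multisplittings of that class. It does so in the synchronous case, and in the asynchronous case when data are read between runs. Its effect grows like $s^{2-2\varphi/\pi}$ up to logarithmic factors, and this exponent is optimal for the class.

The power of the logarithm is not determined here. For $\varphi=0$ and $\Lambda\ge\Gamma\log(2s)$, the largest admissible $t_s$ lies between constant multiples of $s+s^2/\Lambda^7$ and $s+s^2/\Lambda$. The constant $D$ furnished by the proof is large, so the gain established is asymptotic. No claim is made about performance at practical problem sizes.
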